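# THE EXACT SMOOTHNESS THRESHOLD FOR CONVERGENCE OF THE TWO-DIMENSIONAL NELDER–MEAD METHOD WITHOUT EXPANSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how smooth a strictly convex function of two variables must be for the Nelder–Mead method without expansion steps to minimize it. The method converges to the minimizer of every such $C^\tau$ function with bounded level sets, from every nondegenerate initial simplex, if and only if $\tau>\hat\tau\cong 3.0605$. Here $\hat\tau$ is the exponent that McKinnon obtained for one particular pattern of steps. The Hessian need not be positive definite, and convexity can be weakened to strict quasiconvexity with a single stationary point. Above the threshold, the method with expansions can fail on these functions only if the ratio of expansions to contractions eventually stays above a positive constant depending only on $\tau$. The proof is self-contained. It also gives a proof of the Lagarias–Poonen–Wright convergence theorem that does not use a computer.

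**Key words.** Nelder–Mead method, direct search, global convergence, smoothness, singular Hessian

**AMS subject classifications.** 65K05, 90C56

## 1. Introduction.

The simplex method of Nelder and Mead [7] is among the most used algorithms for minimization without derivatives, but little has been proved about it even for two variables [9]. Lagarias, Reeds, Wright, and Wright [5] showed that for strictly convex functions of two variables with bounded level sets the simplex diameters tend to zero. McKinnon [6] showed that the simplices may nevertheless converge to a nonstationary point. His examples repeat the inside contraction step while the best vertex stays fixed. They are governed by the numbers

$$\lambda_1=\frac{1+\sqrt{33}}8,\qquad \lambda_2=\frac{1-\sqrt{33}}8,\qquad \hat\tau=\frac{\ln|\lambda_2|}{\ln\lambda_1}\cong3.0605,$$

and can have any order of smoothness below $\hat\tau$. He also proved that this pattern of steps cannot lead to a nonstationary point of a function smoother than $\hat\tau$. That argument solves a single linear recurrence, so it says nothing about other patterns.

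The closest positive result is due to Lagarias, Poonen, and Wright [4]. They considered the *restricted* method, in which expansions are omitted, and proved that it minimizes every $C^2$ function of two variables with bounded level sets and an everywhere positive definite Hessian. Their proof includes a computer analysis of sequences of up to 14 steps. The condition on the Hessian excludes McKinnon's examples, but it also excludes functions as simple as $x^4+y+y^2$.

The present paper shows that McKinnon's exponent is the threshold for *every* sequence of reflections and contractions. A function is of class $C^\tau$ if it has $\lfloor\tau\rfloor$ continuous derivatives and those of highest order are locally Hölder continuous with exponent $\tau-\lfloor\tau\rfloor$. We make two assumptions on $f:\mathbb R^2\to\mathbb R$.

**(A)** The function $f$ is $C^2$, has bounded level sets, and is strictly quasiconvex: at an interior point of a segment its value is less than the larger of the two end values. Its gradient vanishes only at its minimizer.

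**(B)** For some $\tau>\hat\tau$, the function $f$ is $C^\tau$ near each nonstationary point at which the level curve has zero curvature.

Both hold for the functions of [4]. Both also hold for every strictly convex $C^4$ function with bounded level sets.

The simplex is a triangle, which is initially nondegenerate. One step of the method is as follows.

> ORDER: Name the vertices $b,s,w$ so that $f_b\le f_s\le f_w$, breaking ties in any way. Put $m=(b+s)/2$, $r=2m-w$, and $e=3m-2w$.
>
> REFLECT or EXPAND: If $f_r<f_s$, replace $w$ by $r$. If both $f_r<f_b$ and $f_e<f_b$, then $e$ may be used instead of $r$.
>
> CONTRACT: If $f_s\le f_r<f_w$, replace $w$ by $c=(m+r)/2$. If $f_w\le f_r$, replace $w$ by $c=(m+w)/2$.

The original method expands whenever this is permitted. The version in [5] also requires $f_e<f_r$, and the restricted method never expands. The analysis covers all three. Under (A) the point $c$ is strictly better than both $w$ and $r$, so the usual test for accepting it always succeeds. The shrink step has therefore been left out.

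The main result is Theorem 4.5. Under (A) and (B), a run which does not converge to the minimizer makes infinitely many contractions, and for all large $n$ it makes more than $\varepsilon n$ expansions before the $n$th one. The constant $\varepsilon>0$ depends only on $\tau$. In particular the restricted method always converges. The constant obtained is small, and runs with more frequent expansions are not covered. The theorem therefore does not decide whether the method with expansions always minimizes $x^2+y^2$, a question raised in [5, 6].

Two ideas are taken from [4]: approximating $f$ by a parabolic model, and showing that area divided by the cube of a width must increase. The new ingredients are a sharp bound on the width after any sequence of contractions, the use of this bound at points of zero curvature, and a direct analysis of the model. Results of a different kind are given by Kelley [3] and Tseng [8], who impose sufficient decrease conditions, and by Galántai [1], who studies convergence of the simplices through infinite matrix products.

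Section 2 describes the effect of a contraction on the shape of the simplex. Section 3 analyzes the parabolic model, and section 4 proves the main theorem. Section 5 shows that the exponent cannot be lowered.

## 2. Analysis of the contraction steps.

Fix coordinates $(x,y)$. The $x$ coordinates of the vertices, taken in increasing order, are separated by two *gaps*. Write $g_1\le g_2$ for their lengths and $A$ for the area of the simplex. Define

$$\nu=g_2+\theta g_1,\qquad N=g_2^2(2g_1+g_2),\qquad Q=A/N,$$

where $\theta=4\lambda_1-3\cong0.37228$. In terms of the width $W=g_1+g_2$,

$$0.68\,W\le\nu\le W,\qquad \tfrac38W^3\le N\le W^3.\tag{2.1}$$

A reflection rotates the simplex through $180^\circ$ about $m$, so it changes none of these quantities.

Consider a contraction in which $w$ has the smallest or largest $x$ coordinate. Its *ratio* $p\in[0,\infty]$ is the gap adjacent to $w$ divided by the other gap. The contraction halves $A$. If the old gaps are $p$ and $1$, then for either kind of contraction the new gaps are

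$$\frac{1-2p}4,\ \frac{3+2p}4\quad(p\le\tfrac12),\qquad\qquad \frac{2p-1}4,\ 1\quad(p\ge\tfrac12).\tag{2.2}$$

The case $p=\infty$ is understood as a limit.

**LEMMA 2.1.** *Such a contraction multiplies $\nu$ by at most $\lambda_1$, with equality if $p\le\frac12$.*

*Proof.* Before the step $\nu=\max(1+\theta p,\ p+\theta)$. Since $4\lambda_1^2=\lambda_1+2$, we have $(3+\theta)/4=\lambda_1$ and $(1-\theta)/2=\lambda_1\theta$. For $p\le\frac12$ the new value is therefore $\lambda_1(1+\theta p)$.

For $p\ge\frac12$ put $p'=(2p-1)/4$. Then $1+\theta p'\le\lambda_1(1+\theta p)$, because equality holds at $p=\frac12$ and $\lambda_1>\frac12$. Also $p'+\theta\le\lambda_1(p+\theta)$, because $\theta-\frac14<\lambda_1\theta$. □

By (2.2) the contraction multiplies $Q$ by

$$\phi(p)=\begin{cases}\dfrac{32(1+2p)}{(3+2p)^2(5-2p)},&0\le p\le\frac12,\\[2mm] 1,&\frac12\le p\le1,\\[1mm] \dfrac{p^2(p+2)}{2p+1},&1\le p\le\frac52,\\[2mm] \dfrac{32p^2(p+2)}{(2p-1)^2(2p+7)},&\frac52\le p\le\infty.\end{cases}$$

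This function is continuous on $[0,\infty]$ and nondecreasing on $[0,\frac52]$. It satisfies

$$\phi(0)>0.71,\quad\phi(0.352)>0.92,\quad\phi(1.1)>1.17,\quad\phi(2.19)>3.7,\tag{2.3}$$

$$\phi(p)>3.9\quad\text{for }p\ge\tfrac52.\tag{2.4}$$

Inequality (2.4) is equivalent to $p(0.8p^2-14p+101.4)>27.3$, and the quadratic factor always exceeds 40.

Call a contraction *slow* if $p\le\frac12$ and *fast* if $p\ge\frac52$. Only slow contractions can reduce $Q$. After a slow contraction $g_1/g_2$ equals

$$T(p)=\frac{1-2p}{3+2p}\le\frac13.$$

If only reflections intervene, the next contraction is therefore either slow with ratio $T(p)$ or fast with ratio $1/T(p)$. The map $T$ is decreasing and has the fixed point $p_*=(\sqrt{33}-5)/4\cong0.18614$.

Put $\omega=1/(2\lambda_1^3)\cong0.83441$ and $\psi(q)=(1+2q)/(1+\theta q)^3$, so that $N=\nu^3\psi(g_1/g_2)$. By Lemma 2.1, a string of $k$ slow contractions whose first ratio is $p$ multiplies $Q$ by

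$$\omega^k\,\psi(p)/\psi(T^k(p)).\tag{2.5}$$

In particular $\phi(p_*)=\omega$. The function $\psi$ increases on $[0,\frac12]$, and

$$\psi(0)=1,\quad\psi(0.138)>1.097,\quad\psi(0.204)<1.131,\quad\psi(\tfrac13)<1.174.\tag{2.6}$$

Hence at most six slow contractions followed by a fast one multiply $Q$ by at least

$$3.9\,\omega^6/1.174>1.1.\tag{2.7}$$

To deal with longer strings we must use the function values.

## 3. Behavior on a parabolic function.

In this section the objective is $F(x,y)=y+x^2$. Since we shall pass to limits, we allow degenerate triangles of positive width and use weak inequalities. A *model run* is a finite or infinite sequence of reflections and contractions, with $F_b\le F_s\le F_w$ at each step, which obeys the following rules.

- At a reflection $F_r\le F_s$, and the new vertex is not named $w$ at the next step.
- At a contraction $F_r\ge F_s$, and the new vertex is halfway between $m$ and the better of $w$ and $r$. In a tie either may be designated the better.

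Expanding the square gives

$$F_r-F_s=2(x_b-x_w)(x_s-x_w)-(F_w-F_b).\tag{3.1}$$

So at a contraction $x_w$ is not strictly between $x_b$ and $x_s$, and section 2 applies.

It is convenient to work with $J=8Q$. For $\mu\ne0$ the map

$$(x,y)\mapsto(\mu x+\xi,\ \mu^2y-2\mu\xi x+\eta)$$

multiplies differences of $F$ by $\mu^2$. It preserves model runs and the value of $J$.

**LEMMA 3.1.** *Suppose a model run makes a contraction of ratio $p<\frac12$, and let $J$ be evaluated just before it. Then*

(a) *$J\le4p(1+p)$;*

(b) *the contraction is not followed by an infinite string of reflections;*

(c) *if the next two contractions are slow, then $J\ge(1-2p)(5-2p)/12$.*

*Proof.* Put $D=\frac12+p$ and $a=1-D$, so that $0<a\le\frac12$. After a map of the above form, the two retained vertices are

$$L_0=(-1,-\alpha),\qquad R_0=(1,\alpha),$$

and the better of $w$ and $r$ is $(2D,-2D\beta)$. The other is the negative of this point, so $\beta\ge0$. The new vertex is $R_1=(D,-D\beta)$.

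(a) Before the step $A=2D|\alpha+\beta|$ and $N=16D$, so $J=|\alpha+\beta|$. Since $F_w,F_r\ge F_s=1+|\alpha|$, we have

$$|\alpha|+2D\beta\le4D^2-1=4p(1+p)<3.\tag{3.2}$$

As $2D\ge1$, this proves (a).

(b) Put $L_i=L_0+i(R_1-R_0)$ and $R_i=R_0+i(R_1-R_0)$ for $i\ge0$. Direct calculation and (3.2) give

$$F(R_i)-F(L_i)=2\alpha-4ia,\tag{3.3}$$

$$F(R_i)-F(R_{i+1})\le1-D^2+\alpha+D\beta<3.\tag{3.4}$$

Define triangles, with their vertices listed from left to right, by

$$S_i=(L_i,R_{i+1},R_i),\qquad S_i'=(L_{i+1},L_i,R_{i+1}).$$

The contraction produces $S_0$. Reflecting $R_i$ takes $S_i$ to $S_i'$, and reflecting $L_i$ takes $S_i'$ to $S_{i+1}$.

Along this chain the newest vertex is never named $w$. For $S_0$ this holds because $F(R_1)<1$, and afterwards it is one of the rules. The only other choice for $w$ is $L_i$ in $S_i$, or $R_{i+1}$ in $S_i'$. We claim that this choice forces a contraction, which is then fast. The first term on the right of (3.1) is $4(1+D)\ge6$, so it suffices to show that $F_w-F_b<6$.

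- In $S_0$, (3.2) gives $F(L_0)-F(R_0)=-2\alpha<6$ and $F(L_0)-F(R_1)=1-D^2-\alpha+D\beta<3$.
- In $S_i$ with $i\ge1$, the vertex $R_{i-1}$ was worst in $S_{i-1}$, so $2\alpha\ge4(i-1)a$. Hence $F(L_i)-F(R_i)\le4a\le2$, and (3.4) gives $F(L_i)-F(R_{i+1})<5$.
- In $S_i'$, the vertex $R_i$ was worst in $S_i$, so $F(R_{i+1})\le F(R_i)$. By (3.3), $F(R_{i+1})$ exceeds each of $F(L_i)$ and $F(L_{i+1})$ by at most $2\alpha<6$.

The run therefore follows the chain until it contracts. By (3.3), $R_i$ can be worst in $S_i$ only if $\alpha\ge2ia$, so the run cannot follow the chain forever. This proves (b).

(c) The next contraction can be slow only if it occurs in some $S_i$ with $w=R_i$. In that case $R_0$ was worst in $S_0$, so $\alpha\ge0$ and $J=\alpha+\beta$. We record the inequality $\alpha\ge0$ without coordinates.

> (∗) If a contraction with $p<\frac12$ is succeeded by a slow contraction, then its retained vertex on the same side as the better of $w$ and $r$ has a value at least as large as the other retained vertex.

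If the next contraction occurs in $S_i$ with $i\ge1$, then $L_0$ was worst in $S_0'$. The inequality $F(L_0)\ge F(L_1)$ reads $\alpha+D\beta\ge a(2+a)$.

If it occurs in $S_0$, then $w=R_0$, $r=L_1$, and the retained vertices are $L_0$ and $R_1$. Its ratio is at most $\frac13$ and it is succeeded by a slow contraction, so (∗) applies to it. If $R_0$ is the better of $w$ and $r$, then (∗) gives $F(R_1)\ge F(L_0)$, and hence $\alpha\ge a(2-a)$. If $L_1$ is the better, then $F(L_1)\le F(R_0)$, which reads $3\alpha+D\beta\ge a(2+a)$.

In each case $\alpha+\beta\ge a(2+a)/3=(1-2p)(5-2p)/12$. □

Parts (a) and (c) confine a long string of slow contractions to a fixed range of $J$. The next lemma shows that the steps after such a string more than recover the loss.

**LEMMA 3.2.** *Suppose a model run is infinite or contains at least 14 contractions. Suppose its first six contractions are slow and the first has ratio $p_1\le p_*$. Then for some $l\le14$ it contains $l$ contractions whose ratios $p_1,\dots,p_l$ satisfy*

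$$\phi(p_1)\cdots\phi(p_l)>1.24.$$

*Proof.* Let $J_j$ be the value of $J$ after $j-1$ contractions. Lemma 3.1(a) gives $J_1<0.884$. It is enough to show that $J_{l+1}\ge1.1$ for some $l\le14$.

Put $t_j=T^{j-1}(p_1)$. Each $t_j$ lies between $p_*$ and the $j$th term of the orbit

$$0,\ \tfrac13,\ \tfrac1{11},\ \tfrac9{35},\ \tfrac{17}{123},\ \tfrac{89}{403},\ \tfrac{225}{1387},\ \tfrac{937}{4611},\ \dots,$$

whose odd terms increase and whose even terms decrease. Thus

$$0.138<t_j<0.258\quad(j\ge4),\qquad 0.162<t_j<0.204\quad(j\ge7).\tag{3.5}$$

Let $k\ge6$ be the length of the initial string of slow contractions. If $k\ge12$, then Lemma 3.1(c) and (3.5) give $J_{10}>0.22$. But (2.5) and (2.6) give

$$J_{10}<0.884\,\omega^9\,(1.131/1.097)<0.18.$$

So $k\le11$. Applying Lemma 3.1(c) to contraction $k-2$ gives $J_{k-2}>0.18$, and therefore

$$J_{k+1}>0.18\,\omega^3\,(1.097/1.131)>0.1.$$

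By Lemma 3.1(b), contraction $k+1$ exists. It is fast with ratio $1/t_{k+1}$, so $J_{k+2}>0.39$. By (2.2) and (3.5) the new value of $g_1/g_2$ is

$$q=\frac{4t_{k+1}}{2-t_{k+1}}\in(0.352,\ 0.455).$$

If $J_{k+2}\ge1.1$ we are done, so assume that $J_{k+2}<1.1$.

We first check that another contraction occurs. If the middle vertex of a triangle is worst, it lies at least $g_1g_2$ above the opposite edge. Then $2A\ge g_1g_2(g_1+g_2)$, which here would give

$$J\ge\frac{4q(1+q)}{1+2q}>1.1.$$

So each reflection after contraction $k+1$ moves an end vertex to the opposite end. The newest vertex is not named $w$, so the direction of motion never changes. Every two reflections translate the triangle by the same nonvertical vector. Since $F$ tends to infinity along every nonvertical line, this cannot continue forever.

Contraction $k+2$ has ratio $1/q$ or $q$. In the first case (2.3) and (2.4) give $J_{k+3}>3.7\times0.39>1.1$.

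In the second case $J_{k+3}>0.92\times0.39>0.358$, and contraction $k+3$ exists by Lemma 3.1(b). If it were slow, its ratio would be $T(q)<0.08$, and Lemma 3.1(a) would give $J_{k+3}<0.346$. It is therefore fast, and $J_{k+4}>3.9\times0.358>1.1$. □

## 4. Necessary conditions for failure to occur.

We now return to a function satisfying (A) and (B). By decreasing $\tau$ we may assume that $\tau=3+\sigma$ with $0<\sigma<1$. The first lemma is essentially due to Lagarias et al. [5]. A proof is included to cover quasiconvex functions and all the rules for expansion.

**LEMMA 4.1.** *Every run contains infinitely many contractions, and the simplex diameters tend to zero.*

*Proof.* The vertices stay in a compact level set. The sum of their values strictly decreases, so the decrease per step tends to zero.

Suppose there were only finitely many contractions. An expansion doubles the area, so there would also be only finitely many expansions. The remaining reflections would keep the vertices in a bounded part of a lattice. This is a finite set, which contradicts the strict decrease.

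Take a sequence of contractions along which $b,s,w$, and $c$ converge. In the limit $f_c=f_w$. If $m\ne w$ in the limit, then $c$ is the midpoint of two distinct points with values at most $f_w$, which contradicts (A). So $m=w$. Then $f_m\ge\max(f_b,f_s)$, which forces $b=s=w$.

Thus the diameters at contractions tend to zero. Reflections and expansions never reduce the diameter, so all the diameters tend to zero. □

For the rest of this section suppose that the run does not converge to the minimizer. By Lemma 4.1 the vertex values then have a common limit larger than $\min f$. Hence $\|\nabla f\|$ is eventually bounded away from zero on the simplices.

Consider the simplex just before the $n$th contraction. Let $d_n$ be its diameter, $A_n$ its area, and $E_n$ the number of expansions made so far. Use orthonormal coordinates with origin at $m$ and with the $y$ axis along $\nabla f(m)$. Let $\nu_n$ and $Q_n$ be computed in these coordinates, and put

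$$G_n=\|\nabla f(m)\|,\qquad h_n(x)=f(x,0)-f(m),\qquad \kappa_n=h_n''(0).$$

The $x$ axis is tangent to a convex level set, so $h_n\ge0$. For $x,y=O(d_n)$,

$$f(x,y)=f(m)+h_n(x)+G_n\,y\,(1+O(d_n)).\tag{4.4}$$

Let $H_n$ be the maximum of $h_n(x)$ over $|x|\le d_n$. Then $H_n=O(d_n^2)$.

**LEMMA 4.2.** *For large $n$ the vertex $w$ has the smallest or largest $x$ coordinate, and all three vertices have $y=O(H_n)$.*

*Proof.* In these coordinates $s=-b$ and $r=-w$. Also $f_w,f_r\ge f_s\ge f_b$ and $f_s\ge f(m)$.

If $|x_w|\le|x_b|$, then by nondegeneracy one of $w$ and $r$ lies strictly below a point of the segment $bs$. Since $f$ increases with $y$ near $m$, its value would be less than $f_s$. This proves the first assertion.

One of $w$ and $r$ has $y\le0$. Its value is at least $f(m)$, so (4.4) shows that its $y$ coordinate is $O(H_n)$. It also shows that this value, and hence $f_s$, is at most $f(m)+H_n$. One of $b$ and $s$ has $y\ge0$, and (4.4) now shows that its $y$ coordinate is $O(H_n)$ too. □

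It follows that the width is $(1+o(1))d_n$ and that

$$A_n=O(d_nH_n),\qquad Q_n=O(1).\tag{4.5}$$

Let $p^{(n)}$ be the ratio of the $n$th contraction, and suppose $E_{n+1}=E_n$. The simplex just after contraction $n$ then has the same edge vectors, up to sign, as the simplex just before contraction $n+1$. By (2.2) its width is at least half the previous width. By Lemma 4.2 its longest edge makes an angle $o(1)$ with the $x$ axes of both coordinate systems. Its gaps in the two systems therefore agree to within $o(d_n)$, and section 2 gives

$$\nu_{n+1}\le(\lambda_1+o(1))\nu_n,\qquad Q_{n+1}=(\phi(p^{(n)})+o(1))Q_n.\tag{4.6}$$

An expansion doubles the area and at most triples the diameter. Combining this with (2.1), (2.3), and (4.6), we obtain for all large $n$

$$\nu_{n+1}\le(\lambda_1+o(1))\,6^{E_{n+1}-E_n}\nu_n,\qquad Q_{n+1}\ge\tfrac12\,100^{-(E_{n+1}-E_n)}Q_n.\tag{4.7}$$

The threshold enters at this point. Since $\lambda_1^{\hat\tau+1}=\lambda_1|\lambda_2|=\frac12$ and $\tau>\hat\tau$, there is $\varepsilon_1>0$, depending only on $\tau$, such that

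$$2\lambda_1^{\tau+1}\,6^{(\tau+1)\varepsilon_1}<1.$$

Call $n$ *regular* if $E_n\le\varepsilon_1n$. The area satisfies $A_n\ge2^{1-n}A_1$, so (4.7) shows that

$$A_n/d_n^{\tau+1}\to\infty\quad\text{as }n\to\infty\text{ through regular values.}\tag{4.8}$$

The next lemma says that the simplex then sees a parabola, even if the curvature tends to zero.

**LEMMA 4.3.** *As $n\to\infty$ through regular values, $\kappa_n$ is eventually positive. Moreover, for every fixed $C$,*

$$h_n(x)=(1+o(1))\,\tfrac12\kappa_nx^2\quad\text{uniformly for }|x|\le Cd_n.$$

*Proof.* It suffices to consider a subsequence along which $m$ converges to a point $z$. If the level curve has nonzero curvature at $z$, the result follows from continuity of the Hessian.

Otherwise $f$ is $C^\tau$ near $z$. On a fixed small interval of the $x$ axis define

$$k_n(x)=f_{xx}-2f_{xy}\frac{f_x}{f_y}+f_{yy}\frac{f_x^2}{f_y^2}.$$

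This is a second derivative of $f$ in a direction tangent to a level curve, so $k_n\ge0$. Also $k_n(0)=\kappa_n$ and, uniformly in $n$,

$$k_n(x)=\kappa_n+k_n'(0)x+O(|x|^{1+\sigma}).$$

We use the argument behind Glaeser's inequality [2]. Taking $x$ to be a small positive or negative multiple of $\kappa_n^{1/(1+\sigma)}$ shows that $k_n'(0)=O(\kappa_n^{\sigma/(1+\sigma)})$. This also holds when $\kappa_n=0$, since $k_n$ then has a minimum at $0$. Thus for $|x|\le Cd_n$,

$$k_n(x)=\kappa_n+O\big(\kappa_n^{\sigma/(1+\sigma)}d_n+d_n^{1+\sigma}\big).\tag{4.9}$$

We have $h_n''=k_n+O(|h_n'|)$ and $h_n'(0)=0$. Hence on the same interval

$$h_n''=k_n+O(d_n\max k_n).\tag{4.10}$$

It follows that $H_n=O((\kappa_n+d_n^{1+\sigma})d_n^2)$. By (4.5),

$$A_n=O(\kappa_nd_n^3+d_n^{\tau+1}).$$

Now (4.8) forces $\kappa_n/d_n^{1+\sigma}\to\infty$. The error terms in (4.9) and (4.10) are therefore $o(\kappa_n)$, and two integrations complete the proof. □

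**LEMMA 4.4.** *If $n$ is regular and sufficiently large, and $E_{n+16}=E_n$, then $Q_{n+l}\ge1.02\,Q_n$ for some $l$ with $1\le l\le16$.*

*Proof.* Suppose the claim fails along a sequence $n\to\infty$. Pass to a subsequence along which $p^{(n+j-1)}\to p_j\in[0,\infty]$ for $j=1,\dots,17$. By (4.6),

$$Q_{n+l}/Q_n\to\phi(p_1)\cdots\phi(p_l).$$

Moreover, $p_{j+1}$ is one of the two quotients of the gaps which (2.2) assigns to $p_j$. We obtain a contradiction by finding a product $\phi(p_1)\cdots\phi(p_l)>1.03$ with $l\le16$.

If $p_1\ge1.1$, then $l=1$ suffices by (2.3) and (2.4). If $\frac12<p_1<1.1$, then $\phi(p_1)\ge1$, and $p_2$ is either slow or fast. After discarding at most one contraction, we may therefore assume that $p_1$ is slow and look for a product with at most 15 factors.

If at most six slow contractions precede the first fast one, (2.7) applies. So suppose the first seven are slow. Since $T$ is decreasing, either $p_1\le p_*$, or else $p_2<p_*$ and $\phi(p_1)\ge\omega$. Start at whichever of these two contractions first has limiting ratio at most $p_*$. Its index, which we rename $n$, is regular.

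Rescale by

$$X=x/d_n,\qquad Y=2G_ny/(\kappa_nd_n^2).$$

By Lemmas 4.2 and 4.3 the vertices have bounded rescaled coordinates, and their width tends to 1. By (4.4) and Lemma 4.3,

$$\frac{2(f-f(m))}{\kappa_nd_n^2}\to Y+X^2$$

uniformly on bounded sets.

Pass to a subsequence along which the rescaled initial vertices converge. By a diagonal argument we may also assume that each subsequent step has eventually constant type and ordering. Keep only the steps up to the 14th contraction, if that contraction occurs after a bounded number of steps. None of the retained steps is an expansion.

The limit is a model run which is infinite or contains 14 contractions. Indeed, all comparisons pass to the limit as weak inequalities. Also, a reflected vertex is never worst at the next step, since $f_r<f_s$.

Consecutive $x$ axes differ by angles $o(1)$, so the ratios of the model contractions are the corresponding limits $p_j$. By Lemma 3.1(b) the first six of these contractions exist, and they are slow. Lemma 3.2 gives a product of at most 14 factors which exceeds $1.24$. Restoring the possible initial factor gives at least $1.24\,\omega>1.03$. □

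**THEOREM 4.5.** *For each $\tau>\hat\tau$ there is $\varepsilon>0$ with the following property. Let $f$ satisfy (A), and (B) with exponent $\tau$. If a run of the Nelder–Mead method from a nondegenerate simplex does not converge to the minimizer of $f$, then it contains infinitely many contractions, and $E_n>\varepsilon n$ for all sufficiently large $n$.*

*Proof.* Let $0<\varepsilon<\varepsilon_1$, and suppose that $E_n\le\varepsilon n$ for arbitrarily large $n$. For such an $n$, every index $i$ with $\varepsilon n/\varepsilon_1\le i\le n$ is regular.

Move from index $1$ to index $n$ as follows. If

$$\varepsilon n/\varepsilon_1\le i\le n-16\qquad\text{and}\qquad E_{i+16}=E_i,$$

use Lemma 4.4 to advance by at most 16 while multiplying $Q$ by at least $1.02$. Otherwise advance by one and use (4.7).

The number $u$ of moves of the second kind is at most $(16+1/\varepsilon_1)\varepsilon n+17$. There are at least $(n-1-u)/16$ moves of the first kind. Hence

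$$\ln Q_n\ge\frac{n-u}{16}\ln1.02-u\ln2-\varepsilon n\ln100-O(1).$$

If $\varepsilon$ is small enough in terms of $\varepsilon_1$ alone, the right side tends to infinity. This contradicts (4.5). □

**COROLLARY 4.6.** *Under (A) and (B), every run from a nondegenerate simplex with finitely many expansions converges to the minimizer. This includes every run of the restricted method. It also includes every run in which the best value is eventually constant.*

The last assertion holds because an expansion always lowers the best value. For functions satisfying (A) and (B), it extends McKinnon's exclusion of repeated inside contractions [6, Theorem 4.2] to every pattern of steps about a fixed best vertex.

## 5. A function at the threshold.

McKinnon's examples have exponents below $\hat\tau$. His construction also works at $\hat\tau$ itself, as the following check shows. Let

$$f(x,y)=\begin{cases}3000|x|^{\hat\tau}+y+y^2,&x\le0,\\ 6x^{\hat\tau}+y+y^2,&x\ge0.\end{cases}\tag{5.1}$$

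This function is strictly convex, is of class $C^{\hat\tau}$, and has bounded level sets.

Put $v_n=(\lambda_1^n,\lambda_2^n)$ and $t=|\lambda_2|=\lambda_1^{\hat\tau}$. Then

$$5t^n\le f(v_n)\le8t^n.$$

Since $8t<5$, it follows that $0=f(0)<f(v_{n+1})<f(v_n)$. For the simplex with these three vertices the reflected point is $v_{n+1}-v_n$. Its value is at least

$$\big(3000(1-\lambda_1)^{\hat\tau}-1-t\big)t^n>8t^n.$$

The method therefore contracts to $\frac14v_{n+1}+\frac12v_n=v_{n+2}$. Started from $0,v_1,v_0$, it converges to the origin, where the gradient is $(0,1)$. Together with Corollary 4.6 this proves the following.

**THEOREM 5.1.** *Let $\tau>0$. The restricted Nelder–Mead method converges to the minimizer of every strictly convex $C^\tau$ function of two variables with bounded level sets, from every nondegenerate initial simplex, if and only if $\tau>\hat\tau$.*

## 6. Conclusions.

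The exponent $\hat\tau$ has been shown to be the exact smoothness threshold for the restricted Nelder–Mead method on strictly convex functions of two variables with bounded level sets. Near a nonstationary level curve, every contraction halves the area and reduces a suitable measure of width at least as fast as in McKinnon's example. Above the threshold, this leaves the simplex too thick to contract unless the level curve looks parabolic on the scale of the simplex. On a parabola, reflections and contractions cannot keep it thin.

The same argument restricts the behavior of the method with expansions. On a function satisfying (A) and (B), a failing run must expand at a positive rate relative to its contractions. The analysis of such runs is outside the scope of this paper.
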